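# A Short Proof that Boosted Lasso Converges to the Lasso Path

Claude

*Autonomous unpublished manuscript*

**Summary.** We give a short proof of the theorem of Zhao and Yu that, for a strictly convex and continuously differentiable loss, the Boosted Lasso (BLasso) path converges to the Lasso path as the step size goes to zero. The tangent inequality for the loss has two linear terms. BLasso's forward test bounds one and its backward test bounds the other, so adding the bounds compares the BLasso solution with every other model. The proof needs no linear programming, subgradients, second derivatives or strong convexity, and it gives convergence uniformly in the regularization parameter. We also prove that BLasso stops when the unpenalized loss has a minimizer. The original proof assumes this tacitly, and an example shows that it cannot be dropped.

**Keywords:** Backward Step; Boosting; Convexity; Lasso; Regularization Path.

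## 1. Introduction

The Lasso (Tibshirani, 1996) fits a model by minimizing an empirical loss plus a multiple of the $L_1$ norm of the coefficients. Varying the multiple produces a path of solutions. Forward Stagewise Fitting, a form of Boosting with small fixed steps, follows this path in special cases but not in general (Efron et al., 2004; see Tibshirani, 2015, for a review).

Zhao and Yu (2004) added a backward step and called the resulting algorithm BLasso. Their main theorem says that its path converges to the Lasso path when there are finitely many base learners and the loss is strictly convex and continuously differentiable. The journal version (Zhao and Yu, 2007) proves uniform convergence under the stronger assumptions of strong convexity and bounded second derivatives. Later work treats nonconvex losses with bounded second derivatives (Shi et al., 2018) and tensor regression (He et al., 2018).

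In this paper we prove the theorem under its original, weaker assumptions. The main step is the inequality

$$f(x)+(\lambda-\omega)\|x\|_1\ \le\ f(y)+(\lambda+\omega)\|y\|_1\qquad\text{for all }y,$$

where $f$ is the empirical loss, $x$ is the BLasso solution at $\lambda$, and $\omega$ is the error in replacing a derivative by a difference quotient. It follows in three lines from the definition of the algorithm.

Several ingredients have precedents. Reading approximate optimality from the steps that BLasso declines is Zhao and Yu's idea. Bounding a gradient after unsuccessful coordinate trials, and counting lattice points in a level set, are standard in direct search (Kolda et al., 2003). The closest relative of our inequality is in Mairal and Yu (2012), who turn perturbed optimality conditions for least squares into a duality gap bound for a homotopy algorithm. We do not rely on results from any of these papers.

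Section 2 reviews the Lasso and BLasso, and Section 3 states the results. Section 4 explains the argument and compares it with the earlier ones. Sections 5 and 6 give consequences for least squares and for positive tolerances, and Section 7 concludes. The complete proof is in the Appendix.

## 2. The Lasso and Boosted Lasso

### 2.1. Lasso

Given data $Z_1,\dots,Z_n$ and $m$ base learners, write

$$f(\beta)=\sum_{i=1}^n L(Z_i;\beta),\qquad \beta\in\mathbb R^m .$$

As in Zhao and Yu (2004), the loss is nonnegative. Adding a constant changes nothing below, so this covers every $f$ that is bounded below. For $\lambda\ge0$, let

$$\Gamma(\beta;\lambda)=f(\beta)+\lambda\|\beta\|_1,\qquad V(\lambda)=\inf_\beta\Gamma(\beta;\lambda).$$

If $f$ is strictly convex and $\lambda>0$, then $\Gamma(\cdot\,;\lambda)$ is strictly convex and tends to infinity with $\|\beta\|_1$. It therefore has a unique minimizer $\beta^*(\lambda)$. These minimizers form the **Lasso path**.

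### 2.2. Boosted Lasso

Fix a step size $\epsilon>0$ and let $1_j$ be the $j$th standard basis vector. We state the algorithm with tolerance $\xi=0$, as in the theorem. Ties may be broken arbitrarily.

*Step 1 (initialization).* Set $t=-1$, $\beta^{-1}=0$ and $\lambda^{-1}=\infty$.

*Step 2 (backward or forward).* The backward moves lead to the points $\beta^t-\epsilon\,\mathrm{sign}(\beta^t_j)1_j$ with $\beta_j^t\ne0$. If one of them increases $f$ by less than $\epsilon\lambda^t$, let $\beta^{t+1}$ be the one with least $f$ and keep $\lambda^{t+1}=\lambda^t$. Otherwise take a forward step: let $\beta^{t+1}$ minimize $f$ over the $2m$ points $\beta^t\pm\epsilon1_j$, and set

$$\lambda^{t+1}=\min\Big\{\lambda^t,\ \frac{f(\beta^t)-f(\beta^{t+1})}{\epsilon}\Big\}.\tag{1}$$

*Step 3 (iteration).* Increase $t$ by one. Stop if $\lambda^t\le0$, and otherwise return to Step 2.

This is Zhao and Yu's algorithm, with their initialization written as the iteration $t=-1$. The iterates lie in $\epsilon\mathbb Z^m$, so a backward move lowers the $L_1$ norm by exactly $\epsilon$. The backward test therefore says precisely that $\Gamma(\cdot\,;\lambda^t)$ strictly decreases.

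For $\lambda>0$, the **BLasso path** is

$$\beta_\epsilon(\lambda)=\beta^t\quad\text{when }\lambda^{t+1}<\lambda\le\lambda^t.\tag{2}$$

It is convenient to split each iteration in two. First lower $\lambda$ continuously from $\lambda^t$ to $\lambda^{t+1}$ with $\beta$ fixed. Then move from $\beta^t$ to $\beta^{t+1}$ with $\lambda$ fixed. We call the resulting succession of pairs $(\beta,\lambda)$, restricted to $\lambda>0$, the **route**. It starts at $\beta=0$, where $\Gamma=f(0)$, and visits the pairs $(\beta_\epsilon(\lambda),\lambda)$ in order of decreasing $\lambda$.

## 3. Convergence of Boosted Lasso

The proof rests on two properties of the algorithm.

**Lemma 1.** *Let $f$ be convex and differentiable.*

*(a) $\Gamma$ never increases along the route, and it strictly decreases at each backward step.*

*(b) Let $x=\beta_\epsilon(\lambda)$ and $g=\nabla f(x)$. Suppose that*

$$f(x+s1_j)-f(x)\le sg_j+\epsilon\omega\qquad\text{for all } j\text{ and } s=\pm\epsilon.\tag{3}$$

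*Then for every $y\in\mathbb R^m$,*

$$f(x)+(\lambda-\omega)\|x\|_1\le f(y)+(\lambda+\omega)\|y\|_1.\tag{4}$$

Part (a) confines the iterates to a compact set, on which $\omega$ can be taken uniformly small. Part (b) then says that the points of the path are nearly optimal.

**Theorem 1.** *Let $f:\mathbb R^m\to[0,\infty)$ be strictly convex and continuously differentiable. Let $\delta>0$, or let $\delta\ge0$ if $f$ has a minimizer.*

*(a) As $\epsilon\to0$,*

$$\sup_{\lambda>0}\ \big[\Gamma(\beta_\epsilon(\lambda);\lambda)-\min_\beta\Gamma(\beta;\lambda)\big]\to0 .$$

*(b) For each $\epsilon>0$, BLasso reaches $\lambda^t\le\delta$ in finitely many steps. In particular, (2) defines $\beta_\epsilon(\lambda)$ for every $\lambda>0$, and BLasso stops if $f$ has a minimizer.*

*(c) As $\epsilon\to0$, $\ \sup_{\lambda>\delta}\|\beta_\epsilon(\lambda)-\beta^*(\lambda)\|_1\to0$.*

Zhao and Yu (2004) spell out their theorem as two claims. The first is that $\Gamma(\beta^t;\lambda^t)-\min_\beta\Gamma(\beta;\lambda^t)=o(1)$ whenever $\lambda^{t+1}<\lambda^t$. This is part (a) at $\lambda=\lambda^t$. The second is that BLasso stops, which is part (b) with $\delta=0$. Part (c) adds convergence of the coefficients.

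Their proof of the second claim refers to the unregularized solution, and so presumes that $f$ has a minimizer. Without one the claim is false. Take $m=1$ and the exponential loss $f(\beta)=e^{-\beta}$. By induction,

$$\beta^t=(t+1)\epsilon,\qquad \lambda^t=\frac{e^{-t\epsilon}-e^{-(t+1)\epsilon}}{\epsilon}>0\qquad(t\ge0),$$

because the backward move would increase $f$ by exactly $\epsilon\lambda^t$ and is refused. Thus BLasso never stops. Part (a) holds even in this case.

## 4. The Roles of the Forward and Backward Steps

To compare the BLasso solution $x$ with another model $y$, start from the tangent inequality

$$f(x)-f(y)\le g\cdot x-g\cdot y .$$

When BLasso lowers its parameter past $\lambda$, no move gains as much as $\epsilon\lambda$. No partial derivative is then much larger than $\lambda$ in size, so $-g\cdot y$ is at most about $\lambda\|y\|_1$. At the same time, every backward move costs at least $\epsilon\lambda$, so $g\cdot x$ is at most about $-\lambda\|x\|_1$. The forward test thus supplies the penalty of $y$, and the backward test supplies the penalty of $x$.

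The earlier proofs first merge the two tests into a lemma on coordinatewise optimality of the nonsmooth function $\Gamma$. They must then pass from coordinate directions to all directions, and from a local statement to a global one. Zhao and Yu (2004) use a limiting linear program on a small $L_1$ sphere, followed by an argument from approximate stationarity. Zhao and Yu (2007) use second order bounds, a subgradient chosen separately on zero and nonzero coordinates, and strong convexity. Keeping the tests apart removes both passages, since (4) is already global and the penalty is never differentiated.

Termination also becomes easier. The original argument compares solutions at different values of $\lambda$ to show that their norms increase, and then bounds the work at each fixed $\lambda$. Here one monotone quantity serves for the whole run.

## 5. The Least Squares Case

Let $f(\beta)=\|Y-X\beta\|_2^2$, where the columns of $X$ have unit length. Then $f(x+s1_j)-f(x)=sg_j+s^2$, so (3) holds with $\omega=\epsilon$. Because $f\ge0$, the left side of (4) is at least $(1-\epsilon/\lambda)\Gamma(x;\lambda)$ and the right side is at most $(1+\epsilon/\lambda)\Gamma(y;\lambda)$. Hence

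$$\Gamma(\beta_\epsilon(\lambda);\lambda)\le\frac{\lambda+\epsilon}{\lambda-\epsilon}\,\min_\beta\Gamma(\beta;\lambda)\qquad(\lambda>\epsilon).$$

Neither Lemma 1 nor Theorem 1(b) with $\delta>0$ uses strict convexity. The bound therefore holds for every such design, including $m>n$. It is a BLasso counterpart of the relative error bound of Mairal and Yu (2012).

## 6. Boosted Lasso with a Positive Tolerance

With a tolerance $\xi>0$, a backward step must lower $\Gamma$ by a margin $\xi$. The only change in the proof is that the left side of (6) below becomes $\epsilon\lambda-\xi$, so (4) holds with $\omega+\xi/\epsilon$ in place of $\omega$. If $\xi$ is also subtracted from the numerator in (1), the left side of (5) becomes $-\epsilon\lambda-\xi$, and the same replacement works.

Theorem 1 therefore holds whenever $\xi=o(\epsilon)$. A strongly convex loss has a minimizer, so this includes the uniform convergence statement of Zhao and Yu (2007). We do not rederive their explicit rate for the coefficients, which uses their stronger assumptions.

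## 7. Discussion and Concluding Remarks

Each hypothesis has a definite role. Convexity gives the tangent inequality, and continuity of the gradient makes $\omega$ small. Strict convexity is used only to identify the limiting coefficients and to bound the iterates when $\delta=0$.

The paper makes three contributions:

(a) It reduces the convergence of BLasso to a descent property and the single inequality (4).

(b) It obtains uniform convergence under the original smoothness and convexity assumptions.

(c) It shows that a minimizer of the loss must be assumed for termination in general, but not for convergence of the Lasso loss.

## A. Appendix: Proofs

**Proof (Lemma 1).**

(a) Lowering $\lambda$ with $\beta$ fixed cannot increase $\Gamma$. A backward step strictly decreases $\Gamma$ by its test. A forward step lowers $f$ by at least $\epsilon\lambda^{t+1}$, by (1), and raises the $L_1$ norm by at most $\epsilon$. Since $\lambda^{t+1}>0$ on the route, it does not increase $\Gamma(\cdot\,;\lambda^{t+1})$.

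(b) Write $x=\beta^t$ with $\lambda^{t+1}<\lambda\le\lambda^t$. The parameter drops, so the step from $x$ is forward, and the best move lowers $f$ by $\epsilon\lambda^{t+1}<\epsilon\lambda$. By (3), for all $j$ and $s=\pm\epsilon$,

$$-\epsilon\lambda\le sg_j+\epsilon\omega,\qquad\text{so}\qquad |g_j|\le\lambda+\omega.\tag{5}$$

Every backward move was refused, so each increases $f$ by at least $\epsilon\lambda^t\ge\epsilon\lambda$. By (3), whenever $x_j\neq0$,

$$\epsilon\lambda\le-\epsilon\,\mathrm{sign}(x_j)g_j+\epsilon\omega,\qquad\text{so}\qquad g_jx_j\le-(\lambda-\omega)|x_j|.\tag{6}$$

Convexity now gives

$$f(x)-f(y)\le g\cdot x-g\cdot y\le-(\lambda-\omega)\|x\|_1+(\lambda+\omega)\|y\|_1.\qquad\square$$

**Proof (Theorem 1).**

The closed set $K=\{\beta:\Gamma(\beta;\delta)\le f(0)\}$ is bounded. For $\delta>0$ this follows from $f\ge0$. For $\delta=0$, let $z$ be the unique minimizer of $f$. Then $c=\min_{\|u\|_1=1}f(z+u)-f(z)$ is positive, and convexity gives $f(z+u)\ge f(z)+c\|u\|_1$ for $\|u\|_1\ge1$.

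By Lemma 1(a), every pair $(\beta,\lambda)$ on the route with $\lambda\ge\delta$ has $\beta\in K$. Also $\beta^*(\lambda)\in K$ for positive $\lambda\ge\delta$, since $V(\lambda)\le f(0)$. We prove (b) first, so that the path is defined.

(b) Suppose $\lambda^t>\delta$ for all $t$. The iterates then lie in the finite set $K\cap\epsilon\mathbb Z^m$. By (1), $\lambda^t$ takes finitely many values, and hence so does $\Gamma(\beta^t;\lambda^t)$. By Lemma 1(a), there are only finitely many backward steps. From then on, every step lowers $f$ by at least $\epsilon\lambda^{t+1}>0$, which cannot continue forever in a finite set.

(a) Let $R=\max_{\beta\in K}\|\beta\|_1$ and

$$\omega(\epsilon)=\max\big\{|\partial_jf(x+s1_j)-\partial_jf(x)|:\ x\in K,\ |s|\le\epsilon,\ 1\le j\le m\big\}.$$

The gradient is uniformly continuous on compact sets, so $\omega(\epsilon)\to0$. By the mean value theorem, (3) holds on $K$ with $\omega=\omega(\epsilon)$. Taking $y=\beta^*(\lambda)$ in (4) gives

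$$\Gamma(\beta_\epsilon(\lambda);\lambda)\le V(\lambda)+2R\,\omega(\epsilon)\qquad\text{for all positive }\lambda\ge\delta.\tag{7}$$

If $f$ has a minimizer, take $\delta=0$ and (a) follows. Otherwise take $\delta>0$. For $0<\lambda<\delta$ we have $V(\lambda)\ge V(0)$, while Lemma 1(a) and (7) give

$$\Gamma(\beta_\epsilon(\lambda);\lambda)\le\Gamma(\beta_\epsilon(\delta);\delta)\le V(\delta)+2R\,\omega(\epsilon).$$

So the supremum in (a) is at most $2R\,\omega(\epsilon)+V(\delta)-V(0)$. Let $\epsilon\to0$ and then $\delta\to0$. We have $V(\delta)\to V(0)$ because $V(0)\le V(\delta)\le f(y)+\delta\|y\|_1$ for every $y$.

(c) For $\lambda>\delta$, put $x=\beta_\epsilon(\lambda)$, $y=\beta^*(\lambda)$ and $w=(x+y)/2$. Convexity of the norm, optimality of $y$, and (7) give in turn

$$f(x)+f(y)-2f(w)\le\Gamma(x;\lambda)+\Gamma(y;\lambda)-2\Gamma(w;\lambda)\le\Gamma(x;\lambda)-\Gamma(y;\lambda)\le2R\,\omega(\epsilon).$$

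Fix $r>0$. On the compact set $\{(x,y)\in K^2:\|x-y\|_1\ge r\}$, the left side is continuous and, by strict convexity, positive. It therefore has a positive lower bound there, independent of $\lambda$ and $\epsilon$. Once $2R\,\omega(\epsilon)$ is below that bound, $\|\beta_\epsilon(\lambda)-\beta^*(\lambda)\|_1<r$ for all $\lambda>\delta$. $\square$

## References

[1] Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). "Least Angle Regression", *Ann. Statist.* **32**, 407-499.

[2] He, L., Chen, K., Xu, W., Zhou, J. and Wang, F. (2018). "Boosted Sparse and Low-Rank Tensor Regression", *Advances in Neural Information Processing Systems* **31**. arXiv:1811.01158.

[3] Kolda, T.G., Lewis, R.M. and Torczon, V. (2003). "Optimization by Direct Search: New Perspectives on Some Classical and Modern Methods", *SIAM Review* **45**, 385-482.

[4] Mairal, J. and Yu, B. (2012). "Complexity Analysis of the Lasso Regularization Path", *Proc. 29th International Conference on Machine Learning*. arXiv:1205.0079.

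[5] Shi, X., Huang, Y., Huang, J. and Ma, S. (2018). "A Forward and Backward Stagewise Algorithm for Nonconvex Loss Functions with Adaptive Lasso", *Comput. Statist. Data Anal.* **124**, 235-251.

[6] Tibshirani, R. (1996). "Regression Shrinkage and Selection via the Lasso", *J. R. Statist. Soc. B* **58**, 267-288.

[7] Tibshirani, R.J. (2015). "A General Framework for Fast Stagewise Algorithms", *J. Mach. Learn. Res.* **16**. arXiv:1408.5801.

[8] Zhao, P. and Yu, B. (2004). "Boosted Lasso", Technical Report 678, Department of Statistics, University of California, Berkeley.

[9] Zhao, P. and Yu, B. (2007). "Stagewise Lasso", *J. Mach. Learn. Res.* **8**, 2701-2726.
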